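# SELF-NORMALISED COMPARISON OF COMPLEX GAUSSIAN SUBSPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The projection–Frobenius similarity between the column spaces of two independent complex Gaussian samples is studied when both sample sizes are below the dimension $M$ and the covariance matrices are proportional. Pereira, Mestre and Gregoratti normalise this similarity with estimates of its asymptotic mean and variance, and state that these estimates are consistent. We prove finite-sample bounds. The mean is estimated with error $O(1/M)$ in every $L^p$, uniformly over all positive definite covariances and all such sample sizes. This rate is minimax when the ratios of sample size to dimension converge in $(0,1)$. The variance is estimated with error $O(1/d)$, where $d$ is the typical squared distance between the subspaces. The centring error is as large as the fluctuation of the similarity, so a different normalisation is needed. We give one explicitly and bound the total variation distance from the resulting statistic to the standard Gaussian law. The bound is $O(1/M)$ when the ratios converge in $(0,1)$ and the condition number is bounded.

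***Index Terms*—** Subspace Clustering, Grassmann Manifold, Random Matrix Theory, Stein's Method, Minimax Rate.

## 1. INTRODUCTION

Hierarchical clustering of MIMO channels repeatedly compares subspaces of different dimensions. Pereira, Mestre and Gregoratti [2] make these comparisons commensurable by standardising the projection–Frobenius similarity with its asymptotic null mean and variance. Both depend on the unknown covariance matrix. In [1, Theorem 4.1] the same authors give estimators and state their almost sure consistency, without a rate, when the dimensions grow proportionally.

Their later paper [3] proves a central limit theorem (CLT) for a class of distances that includes this one. It uses population centring and scaling, and assumes that the population eigenvalues stay in a compact subset of $(0,\infty)$. Estimators of distances between population covariances, which are a different target, are studied in [4, 5]. To our knowledge, no null law has been established for the subspace similarity once the estimated centring is inserted.

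The objective of this paper is to establish that law, and to replace consistency by error bounds whose constants depend neither on the covariance nor on the dimensions. Two changes to the construction of [1] are required. The mean must be estimated from the larger sample only, and the denominator must account for the error of that estimate. Section 6 shows that both issues arise already for white observations.

The proofs use Gaussian integration by parts [10] and Stein's method [12]. The random shift in Lemma 5.1 is the soft spectral edge of [11], and the use of infinitesimal rotations is in the spirit of [13]. Deterministic equivalents related to our intermediate estimates appear in [3, 6, 7], and dimension-free ones for ridge resolvents in [8, 9]. We prove the versions that we need.

## 2. PRELIMINARIES

### 2.1. Signal Model

Let $1\le N_1\le N_2<M$ and $\Delta=N_2-N_1$. The matrices $X_k\in\mathbb C^{M\times N_k}$, $k=1,2$, are independent and have independent $\mathcal{CN}(0,R_k)$ columns, with $R_k$ positive definite. Let $P_k$ be the orthogonal projection onto the column space of $X_k$. Put $Q_k=I-P_k$, and let $H_k$ be the Moore–Penrose inverse of $X_kX_k^{\mathrm H}$.

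The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_1$. Constants $C$ are absolute, and constants $C_p$ depend only on $p$.

### 2.2. Subspace Comparison

The similarity $s_{1,2}$ and the squared projection–Frobenius distance $D$ are given by
$$T=\operatorname{tr}P_1P_2,\qquad s_{1,2}=T/M,\qquad D=N_1-T. \tag{1}$$

## 3. NORMALISING THE SIMILARITY

A merging step of the clustering algorithm tests the hypothesis $\mathrm H_0$ that $R_1$ and $R_2$ are proportional. Our statistics are invariant under rescaling either sample, so we take $R_1=R_2=R$.

For $t>0$ put $\Pi(t)=R(R+tI)^{-1}$, $n(t)=\operatorname{tr}\Pi(t)$ and $v(t)=\operatorname{tr}\Pi(t)(I-\Pi(t))$. Define $t_k$ by $n(t_k)=N_k$, and set $\Pi_k=\Pi(t_k)$, $v_k=v(t_k)$ and $\Omega_k=\Pi_k(I-\Pi_k)/v_k$. The asymptotic mean of $s_{1,2}$ [2, 3] and two related quantities are
$$\eta=\frac{\operatorname{tr}\Pi_1\Pi_2}M,\qquad d=N_1-M\eta,\qquad \kappa=d+\Delta. \tag{2}$$
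Since $d=\operatorname{tr}\Pi_1(I-\Pi_2)$, $\kappa=\operatorname{tr}\Pi_2(I-\Pi_1)$ and $t_1\ge t_2$, we have
$$0<d\le v_k\le\kappa,\qquad t_1d=t_2\kappa. \tag{3}$$

For Hermitian $A$ write $A_c=A-\operatorname{tr}(A\Omega_k)I$ and
$$V_k(A)=v_k\operatorname{tr}(A_c\Omega_kA_c\Omega_k)+(\operatorname{tr}A_c\Pi_k\Omega_k)^2 .$$
We shall see that the asymptotic variance of $T=Ms_{1,2}$ is
$$\sigma^2=V_1(\Pi_2)+V_2(\Pi_1)+\beta,\qquad \beta=v_1v_2(\operatorname{tr}\Omega_1\Omega_2)^2. \tag{4}$$
It lies in $(0,1)$, because $\operatorname{tr}\Omega_k=1$ and $\|v_k\Omega_k\|\le1/4$. Thus $s_{1,2}$ fluctuates on the scale $1/M$ at most, and consistency of an estimator of $\eta$ does not determine the law of the normalised statistic.

## 4. ESTIMATOR OF THE DISTRIBUTION UNDER $\mathrm H_0$

We first give the estimators and then state the result. Let $W_2=X_2^{\mathrm H}X_2$, and let $\hat z\ge0$ be the unique solution of $\operatorname{tr}W_2(W_2+\hat zI)^{-1}=N_1$. Put
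$$F=X_2(W_2+\hat zI)^{-1}X_2^{\mathrm H},\quad J=FH_2,\quad m=\operatorname{tr}J,\quad b=\operatorname{tr}H_2J.$$
Then $F=P_2-\hat zJ$ and $\hat zm=\Delta$. The estimator of the mean is
$$\hat\eta=(N_1-\hat d)/M,\qquad \hat d=m^2/b. \tag{5}$$
The estimator in [1] averages two terms, one from each sample. Formula (5) rewrites the term that comes from the larger sample.

For the variance, define $\hat\Omega_k=H_k/\operatorname{tr}H_k$, $\hat H_k=H_k\operatorname{tr}H_k/\operatorname{tr}H_k^2$ and $e_{k,i}=\operatorname{tr}\hat\Omega_k\hat H_k^i$. For $\{k,l\}=\{1,2\}$ let $\hat P_l=P_l-\operatorname{tr}(\hat\Omega_kP_l)I$ and
$$S_k=\hat\Omega_k(e_{k,2}I-\hat H_k),\qquad S_k'=(1-2e_{k,2})S_k+\hat\Omega_k(e_{k,3}I-\hat H_k^2),$$
$$\zeta_k=\operatorname{tr}S_k'(\hat P_l^2-\hat H_l)+(\operatorname{tr}S_k\hat P_l)^2.$$
Following the three-term form of [1, (8)], let $\hat\sigma^2$ be the point of $[0,1]$ nearest to
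$$\zeta_1+\zeta_2+\operatorname{tr}(\hat\Omega_1\hat H_2)\operatorname{tr}(\hat\Omega_2\hat H_1). \tag{6}$$

The new normalisation is built from
$$\Psi=\frac1b\Big(J-\frac{\operatorname{tr}Q_1J}{\operatorname{tr}Q_1F}F\Big),\qquad 
\Lambda=\frac{\hat d}{b}\Big(H_2J+J^2-\frac{\operatorname{tr}(H_2J+J^2)}{\operatorname{tr}FJ}FJ\Big).$$
We set
$$\hat\tau^2=\operatorname{tr}\big[P_1\Psi H_2(P_1Q_2+\Lambda)\big]-m\operatorname{Re}\operatorname{tr}\big[\Psi\hat\Omega_1P_2Q_1\big], \tag{7}$$
$$\hat s_{1,2}=M(s_{1,2}-\hat\eta)/\hat\tau, \tag{8}$$
with $\hat s_{1,2}=0$ if (7) is not positive.

**Theorem 4.1.** Assume the model of Section 2.1 and $\mathrm H_0$. For all $1\le N_1\le N_2<M$, all positive definite $R$ and all $1\le p<\infty$:

(i) $\|\hat\eta-\eta\|_{L^p}\le C_p/M$.

(ii) $\|\hat\sigma^2-\sigma^2\|_{L^p}\le C_p/d$, and $|\mathbb ET-M\eta|+|\operatorname{Var}T-\sigma^2|\le C/d$.

(iii) The total variation distance between the law of $\hat s_{1,2}$ and $\mathcal N(0,1)$ is at most $C/(d\beta^{3/2})$.

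*Proof.* See Section 5. □

**Corollary 4.2.** Assume $\mathrm H_0$, let $M\to\infty$ with $N_k/M\to c_k\in(0,1)$, and fix $\varepsilon>0$. For any sequence of covariances, $M^{1-\varepsilon}|\hat\eta-\eta|\to0$ almost surely. If the condition number of $R$ is bounded, then also $M^{1-\varepsilon}|\hat\sigma^2-\sigma^2|\to0$ almost surely, and the distance in (iii) is $O(1/M)$.

*Proof.* The number $t_kN_k/(M-N_k)$ lies between the extreme eigenvalues of $R$. A bounded condition number therefore keeps the spectra of $\Pi_1,\Pi_2$ away from $0$ and $1$, so $d\asymp M$ and $\beta\asymp1$. Apply Theorem 4.1 and the Borel–Cantelli lemma. □

Bounded conditioning is not needed for the bounds to be useful. Suppose that $R$ has eigenvalues $i^{-\alpha}$ with fixed $\alpha>1$, that $N_2\le M/2$, and that $N_2/N_1$ is bounded. Then $t_k\asymp N_1^{-\alpha}$, $d\asymp N_1$ and $\beta\asymp1$. The bounds in (ii) and (iii) are thus $O(1/N_1)$, however large $M$ is.

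## 5. PROOF OF THEOREM 4.1

### 5.1. Bounds for Arbitrary Covariances

Consider one sample $X$ of size $N$, and put $W=X^{\mathrm H}X$. Using Wirtinger derivatives, write $\partial_U\phi=\sum U_{ia}\,\partial\phi/\partial X_{ia}$. Gaussian integration by parts reads
$$\mathbb E[\delta(U)\phi]=\mathbb E[\partial_U\phi],\qquad \delta(U)=\operatorname{tr}X^{\mathrm H}R^{-1}U-\sum_{i,a}\frac{\partial U_{ia}}{\partial X_{ia}}. \tag{9}$$
We use it for locally Lipschitz functions that grow polynomially, together with their derivatives. Singularities of $W^{-1}$ will be removed by a cutoff. A term $AVB$ in $\partial_VU$ contributes $\operatorname{tr}A\operatorname{tr}B$ to the last sum.

Comparing the two sides one eigenvalue at a time gives
$$|n(s)-n(t)|\ge v(t)\,|s-t|/\max(s,t). \tag{10}$$

**Lemma 5.1.** Let $0<r\le N$ and $n(t)=r$. Choose $z\ge0$ so that $F_r=X(W+zI)^{-1}X^{\mathrm H}$ has trace $r$, and put $\hat t=1/\operatorname{tr}(W+zI)^{-1}$. For deterministic $A$ with $\|A\|\le1$,
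$$\|n(\hat t)-r\|_{L^p}+\|\operatorname{tr}A(F_r-\Pi(t))\|_{L^p}\le C_p.$$
If $r=N$ and $v(t)\ge1$, then $\mathbb P\{\lambda_{\min}(W)<tv(t)/8\}\le C_pv(t)^{-p}$.

*Proof.* We may take $A$ Hermitian and $p\ge4$ even. For $s>0$ let $z_s>-\lambda_{\min}(W)$ solve $\operatorname{tr}(W+z_sI)^{-1}=1/s$. This is a smooth function of $X$. Put $\Pi=\Pi(s)$ and
$$G=(W+z_sI)^{-1},\quad P^s=XGX^{\mathrm H},\quad \hat n(s)=\operatorname{tr}P^s,\quad \xi_A=\operatorname{tr}A(P^s-\Pi).$$
Let $y=\hat n(s)-N=-z_s/s$ and $\rho=1+y_+$. Then $0\le sG\le I$ and $0\le WG=I+ysG\le\rho I$.

Take $U=s\Pi AXG$. We have
$$\partial_Vz_s=-\frac{\operatorname{tr}G^2X^{\mathrm H}V}{\operatorname{tr}G^2},\qquad \partial_V(XG)=(I-P^s)VG-XG^2\,\partial_Vz_s.$$
Since $sR^{-1}\Pi=I-\Pi$, it follows that $\delta(U)=\xi_A-\epsilon_A$, where
$$\epsilon_A=\frac{s\operatorname{tr}\Pi AXG^4X^{\mathrm H}}{\operatorname{tr}G^2},\qquad \partial_Uy=\frac{\operatorname{tr}\Pi AXG^3X^{\mathrm H}}{\operatorname{tr}G^2},$$
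$$\partial_U\xi_A=s\operatorname{tr}[A(I-P^s)\Pi AXG^2X^{\mathrm H}]+s\operatorname{tr}(AXG^2X^{\mathrm H})\,\partial_Uy.$$
Hence $|\epsilon_A|,|\partial_Uy|\le\rho$ and $|\partial_U\xi_A|\le2\rho^2$. For $A=I$, both $\epsilon_I$ and $\partial_Uy$ are nonnegative.

We apply (9) three times. First take $A=I$ and $\phi=u^{p-1}$, with $u=(n(s)-\hat n(s))_+$. This gives $\mathbb Eu^p\le p\,\mathbb E\rho u^{p-2}$, so
$$\|(n(s)-\hat n(s))_+\|_{L^p}^2\le p\,\big(1+(n(s)-N)_+\big). \tag{11}$$
Next use $u=(\min(\hat n(s),N)-n(s)-1)_+$ instead. Then $\delta(U)\ge u$ where $u>0$, and $u$ is constant for $y\ge0$. Hence
$$\|(\min(\hat n(s),N)-n(s)-1)_+\|_{L^p}^2\le p. \tag{12}$$
Finally, for general $A$, take $\phi=\xi_A^{p-1}\omega^p$ with $\omega=(1-y_+)_+$. Since $\rho\le2$ on its support, $\mathbb E|\xi_A\omega|^p\le C_p\mathbb E(|\xi_A\omega|^{p-1}+|\xi_A\omega|^{p-2})$. Thus
$$\|\xi_A1_{\{z_s\ge0\}}\|_{L^p}\le C_p. \tag{13}$$

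The function $\hat n$ is strictly decreasing and $\hat n(\hat t)=r$. Let $x\ge2$. Using (11) at $n(s)=r+x$ gives $\mathbb P\{n(\hat t)>r+x\}\le C_px^{-p/2}$. This event is empty if $r+x\ge M$.

If $x<r$, choose $s$ with $n(s)=r-x$. By (12), $\hat n(s)<r$ outside an event of probability $C_px^{-p}$. In that case $n(\hat t)>r-x$, $z_s\ge0$, $P^s\le F_r$ and $\Pi(s)\le\Pi(t)$. Therefore
$$|\operatorname{tr}A(F_r-\Pi(t))|\le2x+|\xi_I|+|\xi_A|,$$
and (13) applies. If $x\ge r$, then $n(\hat t)>r-x$ and the left side is at most $2x$. Integrating these tail bounds proves the first claim.

For the last claim take $s=t/2$. By (10), $n(s)-N\ge v(t)/2$. By (11), $y\ge v(t)/4$ with the required probability, and then $\lambda_{\min}(W)>sy\ge tv(t)/8$. □

Applying the lemma to each sample in turn gives $\|D-d\|_{L^p}\le C_p$.

**Lemma 5.2.** $\|\hat d\|_{L^p}\le C_p(1+d)$.

*Proof.* Put $m(z)=\operatorname{tr}(W_2+zI)^{-1}$, $b(z)=\operatorname{tr}W_2^{-1}(W_2+zI)^{-1}$ and $\hat d(z)=m(z)^2/b(z)$. Since $m(0)-m(z)=zb(z)$,
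$$\hat d(z)+zm(z)=m(0)m(z)/b(z).$$
The right side has a nonnegative logarithmic derivative, by Chebyshev's sum inequality.

Let $1\le x<N_1$. Define $z'$ by $z'm(z')=\Delta+x$, and set $s_1=1/m(z')$ and $s_2=1/m(0)$. Then
$$\hat d-x\le\hat d(z')=\frac{\Delta+x}{s_1/s_2-1}=\frac{\Delta+x}{n(s_2)-n(s_1)}\operatorname{tr}\Pi(s_1)(I-\Pi(s_2)).$$
By Lemma 5.1, outside an event of probability $C_px^{-p}$, the numbers $n(s_1)$ and $n(s_2)$ are within $x/4$ of $N_1-x$ and $N_2$. The last fraction is then at most $2$, and the trace is at most $d+x/4$. Hence $\hat d\le2d+2x$. For $x\ge N_1$ this inequality always holds, because $\hat d\le N_1$ by Cauchy–Schwarz. □

These lemmas prove the theorem when $d$ is bounded by an absolute constant. From now on $d$ exceeds a sufficiently large absolute constant.

### 5.2. A Calculus for Traces

Call an event *negligible* if its probability is at most $C_pd^{-p}$ for every $p$. Put
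$$\tilde H_k=t_kv_kH_k,\qquad\tilde J=t_1\kappa J.$$
By Lemma 5.1 and (10), outside a negligible event the numbers $t_1\operatorname{tr}H_1$, $t_2\operatorname{tr}H_2$ and $t_1m$ lie in $[1/2,2]$, and $\|\tilde H_k\|\le8$.

Let $\mathcal G$ be the larger event defined with $[1/4,4]$ and $16$. It is the intersection of one event for each sample. Let $\chi\in[0,1]$ be a product of fixed Lipschitz functions of the logarithms of these five numbers, equal to $1$ on the smaller event and to $0$ off $\mathcal G$. On $\mathcal G$ we have $\|\tilde J\|\le32$, because (3) gives
$$1/\|J\|=1/\|H_2\|+\Delta/m\ge(t_2v_2+t_1\Delta)/16\ge t_1\kappa/32.$$

We use the following terminology.

- $\xi\prec a$ means $\|\xi1_{\mathcal G}\|_{L^p}\le C_pa$ for every $p$. We write $\xi\approx\xi'$ if $\xi-\xi'\prec1/d$.
- A scalar is *stable* if it is $\approx$ a deterministic number of modulus at most $C$.
- A matrix is *bounded* if $\|A\|\le C$ on $\mathcal G$. It is *diffuse* if $\|A\|\le C/d$ and $\|A\|_1\le C$ on $\mathcal G$.

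The matrices $t_kH_k$, $t_1J$ and $\Omega_k$ are diffuse. So is a diffuse matrix times a bounded one, and so is $d$ times a product of two diffuse matrices. Estimates for one sample that are uniform in deterministic matrices extend, by conditioning, to matrices depending on the other sample. Lemma 5.1 and (10) give
$$t_k\operatorname{tr}H_k\approx1,\qquad t_1m\approx1,\qquad \hat z/(t_1\kappa)\approx\Delta/\kappa. \tag{14}$$

For either sample write $\mathcal D_K=\partial_{KX}$. With $\hat z$ held fixed,
$$\begin{aligned}\mathcal D_KP&=QKP,&\mathcal D_KF&=(I-F)KF,\\ \mathcal D_KH&=QKH-HKP,&\mathcal D_KJ&=QKJ-JKF.\end{aligned} \tag{15}$$
When $\Delta>0$, the variation of $\hat z$ adds $-\nu F(I-F)$ to $\mathcal D_KF$ and $-\nu J(I-F)$ to $\mathcal D_KJ$. Here
$$\nu=\mathcal D_K\log\hat z=\operatorname{tr}(KFJ)/\operatorname{tr}FJ.$$
We have $|\nu|\le\|K\|$ and, since $\hat zFJ=F(I-F)$, also $|\nu|\operatorname{tr}F(I-F)\le\|K\|_1$.

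Consequently, in both the spectral and the nuclear norm, the derivatives of $P$ and $F$ are at most twice the norm of $K$. The derivatives of $H$ and $J$ are at most $3\|K\|$ times the norms of $H$ and $J$. In particular $|\mathcal D_K\chi|\le C\|K\|$.

Call $\xi$ *tame* if $\xi\prec1$ and there is $\Gamma\prec1$ such that, for both samples and all $K$,
$$|\mathcal D_K\xi|+|\mathcal D_K\bar\xi|\le\Gamma\,(\|K\|+\|K\|_1/d).$$
Sums and products preserve tameness and stability. So do reciprocals of quantities bounded below on $\mathcal G$. The derivative bounds show that two kinds of traces are tame:

- the trace of a product of bounded deterministic matrices, copies of $P_k,Q_k,F,\tilde H_k,\tilde J$, and at least one factor that is $t_kH_k$, $t_1J$ or a deterministic diffuse matrix;
- the trace of a product of bounded deterministic matrices and copies of $P_k,Q_k,F,I-F$, divided by a number at least $d$, provided the quotient is $\prec1$.

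Let $B$ be a product of deterministic matrices and of the above matrices for one sample. Write its derivative under (15) as $\sum_iL_iKL_i'$. For $U=K_BX$ with $K_B=RBH$, the identity $\partial_V(HX)=QVW^{-1}$ gives $\delta(U)=\delta_B+\epsilon_B$, where
$$\delta_B=\operatorname{tr}BP-\operatorname{tr}(RBQ)\operatorname{tr}H-\sum_i\operatorname{tr}(RL_i)\operatorname{tr}(L_i'H). \tag{16}$$
The term $\epsilon_B$ comes from the variation of $\hat z$. It equals $-\mathcal D_{K'}\log\hat z$ with $K'=\hat z\,\partial K_B/\partial\hat z$, and it is absent when $\Delta=0$. Thus $|\epsilon_B|\le\|K'\|$. The matrix $K'$ is a sum of products obtained by inserting $-(I-F)$ into $K_B$, so it obeys the same bounds as $K_B$ in every use below.

Our basic tool is the following implication:
$$\delta_B\text{ tame and }dK_B\text{ diffuse}\quad\Longrightarrow\quad\delta_B\approx0. \tag{17}$$
Indeed, for even $p\ge4$, (9) with $\phi=\bar\delta_B|\delta_B|^{p-2}\chi^p$ yields
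$$\mathbb E|\chi\delta_B|^p\le C_pd^{-2}\,\mathbb E\big[(\Gamma+|\delta_B|)\,|\chi\delta_B|^{p-2}\big].$$
Hölder's inequality gives $\|\chi\delta_B\|_{L^p}\le C_p/d$, and the event $\{\chi<1\}$ is negligible.

### 5.3. Stability of Traces

The *monomials* of sample 1 are the matrices $t_1H_1\tilde H_1^a$. Those of sample 2 are $t_2H_2\tilde H_2^a\tilde J^c$ and $t_1J\tilde J^c$, with $a,c\ge0$. All are diffuse. Only finitely many degrees are needed, so we do not track the dependence of constants on them.

The linear span of the monomials of sample 2, with tame stable coefficients, is closed under multiplication by $\tilde H_2$, $\tilde J$ and $F$. This follows from $t_1J\tilde H_2=(v_2/\kappa)t_2H_2\tilde J$, the identity $F=P_2-\hat zJ$, and (14).

**Lemma 5.3.** Let $A$ be deterministic.

(a) If $A$ is bounded and $w$ is a monomial, then $\operatorname{tr}Aw\approx\operatorname{tr}A\bar w$, where $\bar w=\mathbb E[w\mid\mathcal G]$ is diffuse.

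(b) If $A$ is diffuse, then $\operatorname{tr}AP_k$, $\operatorname{tr}AF$ and $\operatorname{tr}A\tilde J$ are stable.

(c) The following quantities are tame and satisfy
$$\xi_1=t_1^2db\approx1,\qquad \xi_2=\frac{\operatorname{tr}Q_1F}{v_1}\approx1,\qquad \xi_3=\frac{\operatorname{tr}F\tilde J}{v_1}\approx\frac{\kappa}{\Delta+v_1}\ge\frac12.$$

*Proof.* (a) It suffices to show that $\operatorname{tr}Aw$ is stable. We treat sample 2 and omit its index from $X,W,Q,H$. The statement for sample 1 is the special case in which both sizes equal $N_1$, where $d$ becomes $v_1\ge d$.

Take $z_0,\dots,z_q\in\{0,\hat z\}$ with $q\ge1$, and put
$$G_i=(W+z_iI)^{-1},\qquad w_i=XG_0\cdots G_iX^{\mathrm H},\qquad m_i=\operatorname{tr}G_i\cdots G_q.$$
Let $(t,\Pi)$ be $(t_1,\Pi_1)$ if $z_q=\hat z$, and $(t_2,\Pi_2)$ if $z_q=0$. Then $tm_q\approx1$. With $\hat z$ fixed,
$$\mathcal D_Kw_q=Kw_q-\sum_{i=0}^qw_iKXG_i\cdots G_qX^{\mathrm H}.$$
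For $B=(I-\Pi)Aw_q$, formula (16) therefore becomes
$$\delta_B=\operatorname{tr}(I-\Pi)Aw_q-tm_0\operatorname{tr}\Pi A(I-w_0)+t\sum_{i=1}^qm_i\operatorname{tr}\Pi Aw_i. \tag{18}$$

We use three choices of $(z_0,\dots,z_q)$:

- all entries equal to $\hat z$;
- one zero, followed by copies of $\hat z$;
- one zero, then $c\ge0$ copies of $\hat z$, then $a\ge1$ zeros.

Rescale $B$ so that $w_q$ becomes $F\tilde J^q/\kappa$, $\tilde J^q/\kappa$ and $\tilde J^c\tilde H^a/v_2$, respectively. By (3), the matrices $K_B$ are then
$$\Pi_1A\tilde J^q(t_1J)/\kappa,\qquad \Pi_1A\tilde J^q(t_2H)/d,\qquad \Pi_2A\tilde J^c\tilde H^a(t_2H)/v_2,$$
so $dK_B$ is diffuse.

Write $\langle\cdot\rangle_\kappa=\operatorname{tr}(\cdot)/\kappa$ and $\langle\cdot\rangle_v=\operatorname{tr}(\cdot)/v_2$. Every normalised trace in the rescaled form of (18) is tame. For those containing $Q$ or $I-F$, Lemma 5.1 supplies the bound $\prec1$ and also shows that they are stable. Hence (17) and $tm_q\approx1$ give
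$$\langle AF\tilde J^q\rangle_\kappa\approx\langle\tilde J^{q+1}\rangle_\kappa\langle\Pi_1A(I-F)\rangle_\kappa-\sum_{i=1}^{q-1}\langle\tilde J^{q+1-i}\rangle_\kappa\langle\Pi_1AF\tilde J^i\rangle_\kappa, \tag{19}$$
$$\langle A\tilde J^q\rangle_\kappa\approx\langle\tilde H\tilde J^q\rangle_v\frac{\operatorname{tr}\Pi_1AQ}{d}-\sum_{i=1}^{q-1}\langle\tilde J^{q+1-i}\rangle_\kappa\langle\Pi_1A\tilde J^i\rangle_\kappa, \tag{20}$$
$$\begin{aligned}\langle A\tilde J^c\tilde H^a\rangle_v\approx{}&\langle\tilde J^c\tilde H^{a+1}\rangle_v\langle\Pi_2AQ\rangle_v-\frac{t_2}{t_1}\sum_{i=1}^c\langle\tilde J^{c+1-i}\tilde H^a\rangle_v\langle\Pi_2A\tilde J^i\rangle_\kappa\\&-\sum_{i=1}^{a-1}\langle\tilde H^{a+1-i}\rangle_v\langle\Pi_2A\tilde J^c\tilde H^i\rangle_v.\end{aligned} \tag{21}$$

We solve these relations in order, starting from $\langle\tilde J\rangle_\kappa\approx\langle\tilde H\rangle_v\approx1$.

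In (19), first take $A=I$ and substitute $F\tilde J^q=\tilde J^q-\hat z\tilde J^{q+1}/(t_1\kappa)$. The total coefficient of $\langle\tilde J^{q+1}\rangle_\kappa$ is $\approx(\Delta+v_1)/\kappa\in[1,2]$. The remaining terms are stable by induction on $q$. So $\langle\tilde J^{q+1}\rangle_\kappa$ is stable, and then so is the left side of (19) for every $A$.

In (20) we have $\operatorname{tr}\Pi_1Q/d\approx1$. The same two steps show that $\langle\tilde H\tilde J^q\rangle_v$ and $\langle A\tilde J^q\rangle_\kappa$ are stable.

In (21) we have $\langle\Pi_2Q\rangle_v\approx1$. Induction on $a$, for all $c$ at once, shows that $\langle\tilde J^c\tilde H^{a+1}\rangle_v$ and then $\langle A\tilde J^c\tilde H^a\rangle_v$ are stable. This proves (a).

(b) Lemma 5.1 covers $P_k$ and $F$. If $\Delta\le d$, then $\kappa A$ is bounded and $\operatorname{tr}A\tilde J=\operatorname{tr}(\kappa A)(t_1J)$, so (a) applies. If $\Delta>d$, use $\tilde J=(t_1m\kappa/\Delta)(P_2-F)$.

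(c) We have $\xi_1=\langle\tilde H\tilde J\rangle_v$, so (20) with $q=1$ and $A=I$ applies. The claim on $\xi_2$ follows from Lemma 5.1, applied to each sample.

For $\xi_3$, we first show that $\operatorname{tr}F\tilde J\prec v_1$. If $\Delta\le d$, then $\operatorname{tr}F\tilde J\le4\kappa\le8v_1$ on $\mathcal G$. Otherwise $F\tilde J\le8F(I-F)$ on $\mathcal G$. Expanding $\operatorname{tr}(F-\Pi_1)^2\ge0$ then gives
$$\operatorname{tr}F(I-F)\le2\operatorname{tr}\Pi_1(I-F)\prec v_1.$$
For bounded $A$ we have $|\mathcal D_K\operatorname{tr}AF\tilde J|\le C(\|K\|_1+\|K\|\operatorname{tr}F\tilde J)$. Hence $\operatorname{tr}(AF\tilde J)/v_1$ is tame.

Now apply (17) and (18) to $B=(I-\Pi_1)F\tilde J/v_1$, for which $K_B=\Pi_1\tilde J(t_1J)/v_1$. This gives $\xi_3\approx\langle\tilde J^2\rangle_\kappa$. Finally, (19) with $q=1$ gives $\langle\tilde J^2\rangle_\kappa\approx\kappa/(\Delta+v_1)$. □

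We record the case $c=0$ of (21) for either sample, dropping its index. For bounded deterministic $A$,
$$\begin{aligned}\langle\tilde H^2\rangle_v&\approx1,\qquad\langle A\tilde H\rangle_v\approx\operatorname{tr}A\Omega,\\
\langle A\tilde H^2\rangle_v&\approx\langle\tilde H^3\rangle_v\operatorname{tr}A\Omega-\operatorname{tr}A\Pi\Omega,\\
\langle A\tilde H^3\rangle_v&\approx\langle\tilde H^4\rangle_v\operatorname{tr}A\Omega-2\langle\tilde H^3\rangle_v\operatorname{tr}A\Pi\Omega+\operatorname{tr}A\Pi^2\Omega.\end{aligned} \tag{22}$$
The errors here are in fact $\prec1/v$, since we may apply the argument with two equal sample sizes. In particular, $\operatorname{tr}A\tilde H\approx v\operatorname{tr}A\Omega$ for diffuse deterministic $A$.

**Lemma 5.4.** Let $\{k,l\}=\{1,2\}$ and let $w$ be a monomial of sample $k$. Let $x=P_l$, or $x\in\{F,\tilde J\}$ if $l=2$. Then $\operatorname{tr}xw$ and $\operatorname{tr}xwP_lQ_k$ are stable.

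*Proof.* The first claim follows from Lemma 5.3(a) and (b). For the second, work with one sample and bounded deterministic $A_1,A_2$. We consider two cases:

1. $u$ is a monomial;
2. $u\in\{P,F,\tilde J\}$ and $A_1$ is diffuse.

Write the derivative of $u$ under (15) as $\sum_iL_iKL_i'$, and take $B=(I-\Pi)A_1uA_2$. Then $K_B=\Pi A_1uA_2(tH)$ has two diffuse factors. By (14), (16) and (17),
$$\operatorname{tr}A_1uA_2P\approx\operatorname{tr}A_1uA_2\Pi+\sum_i\operatorname{tr}(\Pi A_1L_i)\operatorname{tr}(A_2\,tHL_i'), \tag{23}$$
provided the terms of the sum are tame. We check this in each case.

In case 2, every $L_i$ is, up to sign, one of $Q$, $I-F$ and $\tilde J$. Every $tHL_i'$ is in the span of the monomials. So all traces on the right are tame, and they are stable by Lemma 5.3. The left side is therefore stable.

In case 1, write the diffuse factor of $u$ first. One term has $(L_i,L_i')=(Q,u)$ and equals $\langle\Pi A_1Q\rangle_v\operatorname{tr}(A_2\tilde Hu)$. It is tame, and its first factor is $\approx\operatorname{tr}A_1\Omega$. In every other nonzero term, both $L_i$ and $tHL_i'$ are in the span of the monomials, so these terms are tame too. Lemma 5.3(a) now gives
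$$\operatorname{tr}A_1uA_2P\approx\operatorname{tr}A_1\bar uA_2\Pi+\sum_i\operatorname{tr}(A_1E_i)\operatorname{tr}(A_2E_i').$$
Here $E_i,E_i'$ are deterministic diffuse matrices that do not depend on $A_1,A_2$.

Apply this to sample $k$, conditionally on sample $l$, with $u=w$, $A_1=x$ and $A_2=P_l$. The sum is stable by Lemma 5.3(b). The remaining trace has complex conjugate $\operatorname{tr}\bar wx\Pi_kP_l$, which is stable by case 2. Finally, $\operatorname{tr}xwP_lQ_k=\operatorname{tr}xw-\operatorname{tr}xwP_lP_k$. □

### 5.4. Proof of (i) and (ii)

We have $\hat d=d\,(t_1m)^2/\xi_1$. By (14) and Lemma 5.3(c), $\hat d-d$ is bounded in every $L^p$ on $\mathcal G\cap\{\xi_1\ge1/2\}$. The complement is negligible, and Lemma 5.2 controls its contribution. This proves (i).

For (ii), fix one sample and a bounded deterministic Hermitian $A$. Put $\xi=\operatorname{tr}A(P-\Pi)$. Since $\operatorname{tr}A_c\Omega=0$, Lemma 5.1 gives $\operatorname{tr}\Pi A_cQ\prec1$. For $B=(I-\Pi)A_c$ we thus have
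$$\delta_B=\xi+(1-t\operatorname{tr}H)\operatorname{tr}\Pi A_cQ\approx\xi,$$
and $K_B=\Pi A_c\,tH$ is diffuse. By (23) and (22),
$$\begin{aligned}\overline{\mathcal D_{K_B}\xi}=\operatorname{tr}(A_c\,tHA_c\Pi Q)\approx{}&\operatorname{tr}\big(A_c\,tHA_c\Pi(I-\Pi)\big)-\operatorname{tr}(\Pi A_cQ)\operatorname{tr}(A_c\Pi\,t^2H^2)\\&+\operatorname{tr}(\Pi A_c\,tH)\operatorname{tr}(A_c\Pi\,tH)\approx V(A).\end{aligned}$$
Using (9) with $\phi=\chi$ and $\phi=\chi\xi$, we obtain
$$|\mathbb E\xi|+|\mathbb E\xi^2-V(A)|\le C/d. \tag{24}$$

Next, case 2 of (23) with $A_1=\Omega_1$ and $A_2=v_1\Omega_1$ gives
$$v_1\operatorname{tr}\Omega_1P_2\Omega_1P_2\approx v_1\operatorname{tr}\Omega_1^2\Pi_2^2+\beta.$$
The other traces in $V_1(P_2)$ are linear in $P_2$ with a diffuse coefficient. Hence $V_1(P_2)\approx V_1(\Pi_2)+\beta$. Now write
$$T-M\eta=\operatorname{tr}P_2(P_1-\Pi_1)+\operatorname{tr}\Pi_1(P_2-\Pi_2).$$
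Apply (24) to the first term conditionally on $X_2$, and then to the second term. This proves the claims on $\mathbb ET$ and $\operatorname{Var}T$. It also gives
$$\mathbb E\operatorname{Var}(T\mid X_2)\ge\beta-C/d. \tag{25}$$

It remains to treat $\hat\sigma^2$. For each sample,
$$\hat\Omega=tH/\langle\tilde H\rangle_v,\qquad \hat H=\tilde H\langle\tilde H\rangle_v/\langle\tilde H^2\rangle_v.$$
Discard the negligible event on which $\langle\tilde H^2\rangle_v<1/2$ for some sample. For bounded $A$, (22) gives
$$\operatorname{tr}A\hat\Omega\approx\operatorname{tr}A\Omega,\qquad\operatorname{tr}AS\approx\operatorname{tr}A\Pi\Omega,\qquad\operatorname{tr}AS'\approx v\operatorname{tr}A\Omega^2.$$
Make these replacements for sample $k$ in $\zeta_k$. The remaining traces pair $P_l$ or $\hat H_l$ with deterministic diffuse matrices. There we may replace $P_l$ by $\Pi_l$ and $\hat H_l$ by $\Pi_l(I-\Pi_l)$. In particular, with $\alpha=\operatorname{tr}\Omega_k\Pi_l$, the matrix $\hat P_l^2-\hat H_l$ is replaced by
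$$(1-2\alpha)\Pi_l+\alpha^2I-\Pi_l(I-\Pi_l)=(\Pi_l-\alpha I)^2.$$
Thus $\zeta_k\approx V_k(\Pi_l)$. In the same way, the last term of (6) is $\approx\beta$. The truncation to $[0,1]$ controls the negligible events, and (ii) follows.

### 5.5. Proof of (iii)

Put $Z=D-\hat d=-M(s_{1,2}-\hat\eta)$ and $\tau^2=\mathbb EZ^2$. By (i) and Lemma 5.1, $\|Z\|_{L^p}\le C_p$. Since $\hat d$ depends only on $X_2$, (25) gives $\tau^2\ge\beta-C/d$. The claim is trivial if $d\beta$ is bounded by an absolute constant. We may therefore assume $\tau^2\ge\beta/2$.

Shrink $\mathcal G$ by requiring $\xi_1,\xi_2,\xi_3\ge1/8$. Multiply $\chi$ by corresponding Lipschitz cutoffs that equal $1$ when $\xi_i\ge1/4$. By Lemma 5.3(c), $\chi$ is tame and $\{\chi<1\}$ is still negligible.

*Step 1: $\hat\tau^2$ is tame and stable.* Define
$$\lambda_1=\frac1{\xi_1},\qquad\lambda_2=\frac{d\operatorname{tr}(Q_1t_1J)}{v_1\xi_1\xi_2},\qquad\Theta=\frac d{v_2}\tilde H_2\tilde J+\frac{d^2}{\kappa^2}\tilde J^2.$$
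By (3),
$$\Psi=\lambda_1t_2\tilde J-\lambda_2t_1F,\qquad\Lambda=(\lambda_1t_1m)^2\Big(\Theta-\frac{\operatorname{tr}\Theta}{v_1\xi_3}F\tilde J\Big).$$
The scalars $\lambda_1$, $\lambda_2$, $\operatorname{tr}\Theta/v_1$ and $m/\operatorname{tr}H_1$ are tame and stable. Hence $\Psi H_2=\lambda_1(t_2H_2)\tilde J-\lambda_2t_1J$ and $\Psi H_2\Lambda$ are in the span of the monomials. Also
$$\Psi H_1=\big(\lambda_1(t_2/t_1)\tilde J-\lambda_2F\big)\,t_1H_1.$$
So (7) is a combination, with tame stable coefficients, of the traces in Lemma 5.4. These traces are tame as well.

*Step 2: an identity free of $R$.* For $x$ a deterministic real multiple of $F$ or $J$, and for real $\phi$, define
$$\mathcal E_x\phi=\operatorname{Re}\big(\mathcal D^{(1)}_{xH_1}\phi-\mathcal D^{(2)}_{P_1xH_2}\phi\big),$$
where the superscript indicates the sample. Apply (9) and (16) to sample 1 with $B=R^{-1}x$, and to sample 2 with $B=R^{-1}P_1x$. Subtract and take real parts. The terms $\operatorname{tr}R^{-1}xP_1$ and $\operatorname{tr}R^{-1}P_1x$ are complex conjugates, so they cancel. We obtain
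$$\mathbb E[(\gamma_x-\operatorname{Re}\epsilon_B)\phi]=\mathbb E[\mathcal E_x\phi],$$
where $\epsilon_B$ comes from sample 2 and $\gamma_x$ is linear in $x$. Using (15) and $\operatorname{tr}P_1(I-F)=\operatorname{tr}Q_1F$, we find
$$\gamma_F=(m-\operatorname{tr}H_1)\operatorname{tr}Q_1F,\qquad\gamma_J=bD-m^2+(m-\operatorname{tr}H_1)\operatorname{tr}Q_1J.$$

Extend $\gamma_x$ and $\mathcal E_x$ by pointwise linearity to $x=\Psi$. The definition of $\Psi$ gives $\gamma_\Psi=Z$ exactly.

Use the identity with $x=t_2\tilde J$ and test function $\chi\lambda_1\phi$, and then with $x=t_1F$ and test function $\chi\lambda_2\phi$. In both cases $xH_1$ and $P_1xH_2$ are diffuse. Therefore $\epsilon_B\approx0$, and $\mathcal E_x\xi\approx0$ for every real tame $\xi$. Subtracting the two identities gives
$$\mathbb E[\chi Z\phi]=\mathbb E[\chi\,\mathcal E_\Psi\phi]+\mathbb E[\varrho\phi], \tag{26}$$
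where $\varrho\approx0$ vanishes off $\mathcal G$ and does not depend on $\phi$.

*Step 3: identification of the variance.* For sample 2, put $\nu=\operatorname{tr}(KFJ)/\operatorname{tr}FJ$. Differentiation gives
$$\mathcal D_Km=-\nu m,\qquad\mathcal D_Kb=-\operatorname{tr}K(H_2J+J^2)-\nu(b-\operatorname{tr}J^2),$$
and these formulas also hold when $\Delta=0$. Hence $\mathcal D_K\hat d=\operatorname{tr}K\Lambda$. Together with (15), this yields
$$\mathcal E_\Psi Z=\operatorname{tr}\big[P_1\Psi H_2(P_1Q_2+\Lambda)\big]-\operatorname{Re}\operatorname{tr}\big[\Psi H_1P_2Q_1\big]\approx\hat\tau^2,$$
because $m/\operatorname{tr}H_1\approx1$. Taking $\phi=Z$ in (26) gives $\tau^2=\mathbb E\chi\hat\tau^2+O(1/d)$. By Step 1,
$$\mathcal E_\Psi Z\approx\hat\tau^2\approx\tau^2,\qquad\mathcal E_\Psi\hat\tau^2\approx0. \tag{27}$$

*Step 4: Gaussian approximation.* Put $\tilde\tau^2=\max(\hat\tau^2,\tau^2/2)$ and $Y=Z/\tilde\tau$. Then $\mathbb EY^2\le2$, and (27) also holds with $\tilde\tau$ in place of $\hat\tau$.

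Let $f:\mathbb R\to[0,1]$ be continuous, with standard Gaussian mean $\bar f$. Stein's equation $g'(y)-yg(y)=f(y)-\bar f$ has a $C^1$ solution with $|g|\le\sqrt{\pi/2}$ and $|g'|\le2$ [12, Section 3.3]. For $\phi=g(Y)/\tilde\tau$,
$$\mathcal E_\Psi\phi=g'(Y)\frac{\mathcal E_\Psi Z}{\tilde\tau^2}-\big(Yg'(Y)+g(Y)\big)\frac{\mathcal E_\Psi\tilde\tau^2}{2\tilde\tau^3}.$$
By (26), (27) and $\tau\le C$,
$$|\mathbb Ef(Y)-\bar f|=|\mathbb E[g'(Y)-Yg(Y)]|\le C/(d\tau^3).$$
The supremum over $f$ is the total variation distance from the law of $Y$ to $\mathcal N(0,1)$. Finally, $\hat s_{1,2}=-Y$ unless $\hat\tau^2<\tau^2/2$. By (27), that event has probability at most $C/(d\tau^2)$. Since $\tau^2\ge\beta/2$, the theorem follows. □

## 6. SHARPNESS AND COMPARISON

Throughout this section $N_k/M\to c_k\in(0,1)$. We first show that no estimator makes the centring error uniformly negligible on the scale of the fluctuations.

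**Proposition 6.1.** There is $c>0$, depending only on $c_1,c_2$, such that for all large $M$ every estimator $\tilde\eta(X_1,X_2)$ satisfies
$$\sup_{I\le R\le3I}\mathbb P_R\{|\tilde\eta-\eta|\ge c/M\}\ge1/4.$$

*Proof.* Let $R$ be diagonal, with $\pi M=\lfloor M/2\rfloor$ entries equal to $\lambda\in[2,3]$ and the others equal to $1$. The eigenvalues of $\Pi_k$ are $p_+=N_k/M+(1-\pi)u_k$ and $p_-=N_k/M-\pi u_k$, where $u_k$ is determined by
$$\frac{p_+(1-p_-)}{p_-(1-p_+)}=\lambda.$$
Both eigenvalues stay away from $0$ and $1$. Hence $u_k$ and $\partial u_k/\partial\lambda$ are bounded below by positive constants.

Since $\eta=N_1N_2/M^2+\pi(1-\pi)u_1u_2$, its values at $\lambda=2$ and $\lambda=2+2/M$ differ by at least $2c/M$ for a suitable $c$. The Kullback–Leibler divergence between these two models is at most $M^2(M^{-1}-\log(1+M^{-1}))\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The two error probabilities therefore sum to at least $1/2$. □

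We now examine the estimator of [1], which is $\eta^\circ=(\hat\eta+\eta')/2$ with $\eta'$ computed from $X_1$. For equal sizes, $\eta'$ is (5) with the samples exchanged. For $N_1<N_2$,
$$\eta'=\frac{N_1t_1'-N_2t_2'}{M(t_1'-t_2')},\qquad t_1'=\frac1{\operatorname{tr}H_1},\qquad t_2'=\frac\gamma\Delta.$$
Here $\gamma$ is the smallest root of $\operatorname{tr}W_1(W_1-\gamma I)^{-1}=N_2$, with $W_1=X_1^{\mathrm H}X_1$. We read the factor $1-N_j/N_k$ in the definition of $\hat\mu_j(k)$ in [1] as a divisor, which is the reading under which the term from the larger sample equals (5).

**Proposition 6.2.** Let $R=I$.

(a) If $c_1<c_2^2$, then $\eta^\circ-\eta$ has a nonzero almost sure limit.

(b) If $N_1=N_2$ and $c_1=c$, then $M(s_{1,2}-\eta^\circ)/\sigma$ converges in law to $\mathcal N\big(0,(2+c^2)/(1-c)^2\big)$.

*Proof.* Almost surely, the spectral distribution of $W_1/M$ tends to the Marchenko–Pastur law $\mu$ with ratio $c_1$, and its extreme eigenvalues tend to $(1\pm\sqrt{c_1})^2$ [14].

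(a) Put $e=(1-\sqrt{c_1})^2$. We have $0<\gamma<\lambda_{\min}(W_1)$, while
$$c_1\int\frac x{x-e}\,\mu(dx)=\sqrt{c_1}<c_2.$$
Hence $\gamma/M\to e$. Since $t_k\to(1-c_k)/c_k$, it follows that
$$t_1'-t_1\to0,\qquad t_2'-t_2\to\frac{(c_2-\sqrt{c_1})^2}{c_2(c_2-c_1)}>0.$$
Also $\lim t_2'<\lim t_1$. The formula for $\eta'$ returns $\eta$ when evaluated at $(t_1,t_2)$, and its limit is injective in the second argument. So $\eta'-\eta$ has a nonzero limit, whereas $\hat\eta-\eta\to0$.

(b) Here $\sigma^2=\beta\to c^2(1-c)^2$. The moments $\mu_i=\int x^{-i}\mu(dx)$, $i=1,\dots,4$, are
$$\frac1{1-c},\qquad\frac1{(1-c)^3},\qquad\frac{1+c}{(1-c)^5},\qquad\frac{1+3c+c^2}{(1-c)^7}.$$
Independent unitarily invariant matrices with bounded norms and limiting spectra are asymptotically free [15]. In particular, $M\operatorname{tr}Q_1J/\operatorname{tr}Q_1F\to\mu_1$. It follows that $\operatorname{tr}\Psi/M\to0$, that $\operatorname{tr}\Psi H_2\to1-\mu_1^2/\mu_2=c$, and that
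$$\operatorname{tr}\Psi H_2\Lambda\to\frac{2\mu_1^2}{\mu_2^2}\Big(\frac{\mu_4-\mu_1\mu_3}{\mu_2}-\frac{\mu_3-\mu_1\mu_2}{\mu_1}\Big)=2c(1+2c).$$
For free families $\{a,a'\}$ and $\{b,b'\}$ with normalised trace $\varphi$,
$$\varphi(aba'b')=\varphi(aa')\varphi(b)\varphi(b')+\varphi(a)\varphi(a')\big(\varphi(bb')-\varphi(b)\varphi(b')\big).$$
Applying this to (7), and using (27), gives $\tau^2\to c^2(1-c)^2+2c^2(1+2c)$.

For $R=I$, each $P_k$ is independent of $X_k^{\mathrm H}X_k$. Thus $T-M\eta$, $M(\hat\eta-\eta)$ and $M(\eta'-\eta)$ are independent. They are bounded in every $L^p$, the first is centred, and the last two have the same law. By Theorem 4.1(iii), the difference of the first two has a centred Gaussian limit. Cramér's theorem, that independent summands of a Gaussian variable are Gaussian, applies to every subsequential limit. So all three have centred Gaussian limits, with variances $c^2(1-c)^2$, $2c^2(1+2c)$ and $2c^2(1+2c)$. The limiting variance of $M(s_{1,2}-\eta^\circ)$ is therefore $c^2(1-c)^2+c^2(1+2c)=c^2(2+c^2)$. □

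Part (a) shows that the consistency statement of [1] needs a restriction on the sample sizes, which (5) removes. For example, at $(c_1,c_2)=(1/4,3/4)$ one has $\eta\to3/16$ but $\eta'\to3/20$. Part (b) shows that consistent estimates of $\eta$ and $\sigma$ do not give a standard Gaussian statistic. At $c=1/2$ the limiting variance is $9$.

## 7. CONCLUSION

For complex Gaussian samples with proportional covariances, the null mean of the projection–Frobenius similarity can be estimated at rate $1/M$ with no spectral assumption. This rate is optimal in the proportional regime. The variance estimator has error $O(1/d)$. The statistic (8), which uses only the observations, is asymptotically standard Gaussian whenever $d\beta^{3/2}\to\infty$. We do not claim that the rates for the variance and the Gaussian approximation are optimal. Non-Gaussian observations and power under alternatives are not treated.

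## 8. REFERENCES

[1] R. Pereira, X. Mestre, and D. Gregoratti, "Clustering complex subspaces in large dimensions," in *IEEE ICASSP*, 2022.

[2] R. Pereira, X. Mestre, and D. Gregoratti, "Subspace based hierarchical channel clustering in massive MIMO," in *IEEE Globecom Workshops*, 2021.

[3] R. Pereira, X. Mestre, and D. Gregoratti, "Asymptotics of distances between sample covariance matrices," arXiv:2312.14584.

[4] R. Couillet, M. Tiomoko, S. Zozor, and E. Moisan, "Random matrix-improved estimation of covariance matrix distances," arXiv:1810.04534.

[5] R. Pereira, X. Mestre, and D. Gregoratti, "Consistent estimation of a class of distances between covariance matrices," *IEEE Transactions on Information Theory*, 2024.

[6] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney, "Precise expressions for random projections: Low-rank approximation and randomized Newton," in *NeurIPS*, 2020.

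[7] D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani, "Asymptotics of the sketched pseudoinverse," arXiv:2211.03751.

[8] C. Cheng and A. Montanari, "Dimension free ridge regression," *Annals of Statistics*, 2024.

[9] T. Misiakiewicz and B. Saeed, "A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator," arXiv:2403.08938.

[10] L. Pastur and M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices*, American Mathematical Society, 2011.

[11] N. Srivastava and R. Vershynin, "Covariance estimation for distributions with $2+\varepsilon$ moments," *Annals of Probability*, 2013.

[12] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*, Cambridge University Press, 2012.

[13] E. Meckes, "Linear functions on the classical matrix groups," *Transactions of the American Mathematical Society*, 2008.

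[14] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[15] J. A. Mingo and R. Speicher, *Free Probability and Random Matrices*, Springer, 2017.
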